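# U-HNO: Superlinear High-Order Unfolding Networks with Matrix-Independent Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

The high-order numerical (HNO) architecture of Kong et al. connects the layers of a deep unfolding network by a linear multi-step scheme. Their main theorem states a linear rate $c^{2t}$ for the second-order case, within a narrow window of sparsity levels. We prove that high orders give superlinear convergence. An HNO network of sufficiently large depth $T$ recovers all bounded $s$-sparse signals with error $T^{-\Omega(T/s^3)}$, and a fixed order $r$ gives the linear rate $r^{-\Omega(1/s^3)}$. These bounds hold on the whole coherence range, where they are independent of the dimension, and also under the null space property. The scalar parameters are fixed before the measurement matrix and the signal are chosen. In particular, one untrained network per depth serves every matrix for which $\ell_1$ minimization recovers all $s$-sparse signals. Lower bounds show that networks without multi-step connections cannot do this, and that the null space condition is sharp.

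## Introduction

We study the recovery of $x_*\in\mathbb R^n$ from

$$y=\Phi x_*+e, \tag{1}$$

where $\Phi\in\mathbb R^{m\times n}$, $e$ is noise, and $Dx_*$ is $s$-sparse for a known orthogonal matrix $D$. This is the compressive sensing (CS) model, and $D=I$ gives sparse coding. A deep unfolding network (DUN) solves (1) by running a fixed number of iterations of an algorithm such as ISTA, with separate parameters in each iteration (Gregor and LeCun 2010). The basic theoretical question is how fast its error can decrease with depth.

### Convergence Theories of Deep Unfolding

Let $\mu$ be the generalized mutual coherence and $c=(2s-1)\mu$. Chen et al. (2018) obtained the linear rate $c$ when $c<1$. Liu et al. (2019) kept this rate with one tied matrix. They also showed that linear convergence is optimal for a class of one-step networks without false positives.

Kong et al. (2022) introduced HNO. For its second-order case they state the error $O(c_u^{2t})$, where $c_u=(2s+u-1)\mu$ and $u$ is a small parameter. Their hypothesis amounts to $1/(1+\mu)\le c_u<1$, which admits at most one integer $s$ for given $u$ and $\mu$.

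The closest superlinear result is that of Chen et al. (2021), who assume a lower bound on the nonzero amplitudes. With parameters shared by all signals, their momentum network has the eventual rate $1-\sqrt{1-c}$. It becomes superlinear when the parameters are chosen separately for each signal, so that it runs conjugate gradients.

Beyond coherence, restarted first-order methods and their unfoldings converge linearly under null space conditions (Roulet, Boumal, and d'Aspremont 2020; Colbrook, Antun, and Hansen 2022). Constant depth is possible with matrix-specific weights and unrestricted width (Bamberger, Heckel, and Krahmer 2023).

### Motivation and Main Contributions

In these results, convergence faster than linear comes from fitting the parameters to the instance. An HNO network with fixed scalars has no instruction for computing a norm, sorting, or multiplying two iterates. This leads to the following question:

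*Can high order alone make a DUN superlinear, with parameters that depend on neither the signal nor the matrix?*

We show that it can. Our contributions are as follows.

- We construct a universal HNO network (U-HNO) with error $T^{-\Omega(T/s^3)}$. The bound is uniform over signals and matrices, needs no minimum amplitude, and tolerates noise. We know of no earlier superlinear guarantee with parameters of this kind.
- We show that order $r$ gives the rate $r^{-\Omega(1/s^3)}$. For every $c<1$, the square in $c^{2t}$ can thus be replaced by any power, at an order independent of $m$ and $n$.
- We extend both results to the null space property, and obtain superlinear networks whose scalars depend on the depth alone.
- We prove lower bounds that explain the form and the hypotheses of these theorems.

## Related Work

### LISTA-CS and HNO

Let $\eta_\theta$ be coordinatewise soft thresholding. We use the LISTA-CS layer with weights $W_t=\rho_tW$, that is, one matrix and scalar step sizes, as in Liu et al. (2019). Replacing $(x,\Phi,W)$ by $(Dx,\Phi D^\top,DW)$ removes $D$ and preserves Euclidean errors, so we take $D=I$. The HNO network of order $r$ is

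$$
\begin{aligned}
f_t&=\eta_{\theta_t}\big(x_t+\rho_tW(y-\Phi x_t)\big)-x_t,\\
x_{t+1}&=\sum_{j=0}^{r-1}\big(\alpha_{t,j}x_{t-j}+\gamma_{t,j}f_{t-j}\big),\qquad x_0=0.
\end{aligned}\tag{2}
$$

Terms with negative indices are omitted. We call $\alpha,\gamma,\rho,\theta$ the *scalars*. The *Euler network* is the case $x_{t+1}=x_t+f_t$.

### Numerical and Combinatorial Tools

The minmod function $\operatorname{mm}(u,v)=\operatorname{median}(0,u,v)$ is a standard limiter in schemes for conservation laws (Roe 1986). We use it to select among candidate estimates. We also borrow three other ideas:

- the superimposed codes of Kautz and Singleton (1964);
- binary search by piecewise linear units, as in bit extraction (Bartlett, Maiorov, and Meir 1998);
- computing ahead optimistically and repairing the earliest mistake (Jefferson 1985).

## A Universal High-order Architecture for Deep Unfolding

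Write $G=W\Phi$ and $b=Wy$. An unmarked norm is the $\ell_\infty$ norm or its induced operator norm. The space of vectors vanishing outside $S$ is $\mathbb R^S$.

### From Layers to Programs

A *program* starts from input vectors and forms new vectors from earlier ones. A linear combination with fixed coefficients is free. Each instruction $Gz$, $\eta_\theta(z)$ or $\operatorname{mm}(z,z')$ has cost one. Two derived operations are

$$\operatorname{clip}_\theta(z)=z-\eta_\theta(z),\qquad \operatorname{clip}(z;w)=\operatorname{mm}(z,w)+\operatorname{mm}(z,-w).$$

They project $z_i$ onto $[-\theta,\theta]$ and $[-|w_i|,|w_i|]$, respectively. Lemma 1 in the Appendix turns a program of cost $N$ into a network (2) of depth at most $3N+1$, to any prescribed accuracy.

### Proposal of U-HNO

U-HNO has three components, all constructed in the Appendix.

- The *slow solver* $\mathcal S$ is thresholding with continuation. It finds new support coordinates, but converges only linearly.
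- The *fast solver* $\mathcal F$ solves the linear system on a known support. It forms many polynomial approximations from one Krylov sequence, and a limiter extracts an accurate value in each coordinate.
- The *multiplexer* answers $Q$ calls to $\mathcal S$, most of which have input zero, using only $O(s\sqrt Q)$ superposed runs.

The error is reduced through $Q$ scales. Only $O(s)$ of them need the slow solver. The network does not know which ones, and the multiplexer saves it from paying for all of them.

Let $B$ bound $\|x_*\|$, let $\nu$ bound $\|We\|$, and let $\kappa$ be the conditioning constant of Lemma 2. For integers $H\ge\kappa$ and $Q\ge H^{20s^2}$, set

$$
\begin{gathered}
L=H^{20s^2},\qquad \Lambda=H^{sL},\qquad \epsilon=\max\{B\Lambda^{-Q},\kappa^9\nu\},\\
a_q=\epsilon\Lambda^{Q-q},\qquad d_q=\kappa^{-5}a_{q+1}.
\end{gathered}\tag{3}
$$

The program stores *hints* $\hat x_0,\dots,\hat x_{Q-1}$, initially zero. A *sweep* starts from $u_0=0$ and computes, for the levels $q=0,\dots,Q-1$,

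$$
\begin{aligned}
v_q&=\eta_{2a_q}(u_q),\\
w_q&=v_q+\operatorname{clip}_{3a_q}\!\big(a_q\,\mathcal F((b-Gv_q)/a_q,\ v_q/a_q)\big),\\
g_q&=\operatorname{clip}_{2\kappa}\!\big(\eta_{d_q}(b-Gw_q)/(6a_q)\big).
\end{aligned}\tag{4}
$$

Level $q$ then moves toward its hint wherever a residual remains. It sets $u_{q+1}=w^s$, where $w^0=w_q$ and

$$w^{j+1}=w^j+\operatorname{clip}\big(\hat x_q-w^j;\ 2\kappa\,\eta_{d_q}(b-Gw^j)\big),\qquad 0\le j<s. \tag{5}$$

After the sweep, the multiplexer receives $g_0,\dots,g_{Q-1}$ and returns $o_0,\dots,o_{Q-1}$. The hints become

$$\hat x_q=\eta_{12\kappa d_q}(w_q+6a_qo_q). \tag{6}$$

U-HNO performs $2s+1$ sweeps and applies $\eta_{2\epsilon}$ to the last $u_Q$.

## Theoretical Analysis

We state the assumptions, then the convergence results, and finally the lower bounds. All proofs are in the Appendix. The letter $C$ denotes a sufficiently large absolute constant.

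**Assumption 1 (Basic assumption).** *There is a set $S$ with $|S|\le s$ such that $x_*\in\mathbb R^S$. Moreover, $\|x_*\|\le B$ and $\|We\|\le\nu$.*

**Assumption 2 (Matrix condition).** *For an integer $\tau\ge16$, one of the following holds.*

*(C) $G_{ii}=1$ and $(2s-1)|G_{ij}|\le1-1/\tau$ for all $i\ne j$.*

*(N) $W=\Phi^\top$, $\max\{n,\|\Phi\|_2\}\le\tau$, and*

$$\|h_S\|_1+\|h\|_2/\tau\le\|h_{S^c}\|_1+\tau\|\Phi h\|_2\qquad\text{for all }h. \tag{7}$$

Whenever $c<1$, the coherence-minimizing matrices $W$ used by Kong et al. satisfy (C) with $\tau=\max\{16,\lceil1/(1-c)\rceil\}$.

**Definition 1.** *$\Phi$ has the null space property (NSP) of order $s$ if $\|h_S\|_1<\|h_{S^c}\|_1$ for all $|S|\le s$ and all nonzero $h\in\ker\Phi$.*

NSP holds exactly when $\ell_1$ minimization uniquely recovers every $s$-sparse vector (Foucart and Rauhut 2013, Chapter 4). It implies (7) for all $|S|\le s$ and all large $\tau$. Indeed, the open subsets of the unit sphere on which (7) is strict increase with $\tau$ and cover the sphere, which is compact.

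**Theorem 1 (Superlinear Convergence).** *Fix $n,s,\tau,B,\nu$ and one case of Assumption 2. For every $T\ge\tau^{Cs^2}$ there are scalars for (2), of depth and order $T$, with the following property. For all $(\Phi,W,x_*,e)$ of signal dimension at most $n$ that satisfy Assumptions 1 and 2, we have $x_T\in\mathbb R^S$ and*

$$\frac{\|x_T-x_*\|_2}{\sqrt s}\le\|x_T-x_*\|\le B\,T^{-T/(Cs^3)}+\tau^C\nu .$$

*The scalars have the Adams form $\alpha_{t,0}=1$, $\alpha_{t,j}=0$ for $j>0$. Every layer has either $\rho_t=0$ or $(\rho_t,\theta_t)=(1,0)$.*

For fixed $s$ and $\tau$, noiseless accuracy $\varepsilon B$ therefore takes $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ layers. In case (C) this depth does not depend on $m$ or $n$. Restarting the network gives a rate for each fixed order.

**Theorem 2 (Order and Rate).** *In the setting of Theorem 1, let $\nu=0$ and $r\ge\tau^{Cs^2}$. There is one infinite network (2) of order $r$ such that, on all these instances,*

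$$\|x_t-x_*\|_2\le\sqrt s\,B\,\big(r^{-1/(Cs^3)}\big)^t\qquad\text{for }t=r,2r,3r,\dots$$

In particular, for any $p>0$ and $0<c<1$, the error at these layers is at most $\sqrt s\,Bc^{pt}$ once also $r\ge c^{-Cps^3}$.

**Corollary 1 (One Network for All Matrices).** *There is a sequence of networks (2) with $W=\Phi^\top$, one for each depth $T$, whose scalars depend only on $T$ and which has the following property. For every $s$ and $B$, every $\Phi$ of any size with NSP of order $s$, and all $T\ge T_0(\Phi,s,B)$, the noiseless error satisfies*

$$\sup_{\|x_*\|_0\le s,\ \|x_*\|\le B}\|x_T-x_*\|_2\le\exp\Big(-\frac{T\log T}{\log\log T}\Big).$$

For the lower bounds, let $e=0$ and fix arbitrary real scalars with $\theta_t\ge0$. Consider $n=s=2$ and $W=\Phi^\top$, where $\Phi$ has unit columns with inner product in $[-\frac14,\frac14]$. This family satisfies both (C) and (N) with $\tau=16$. Let $\mathcal E_T$ be the supremum of $\|x_T-x_*\|$ over the family and over $\|x_*\|\le B$.

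**Theorem 3 (Limits of Matrix-Independent Networks).**

*(a) The Euler network has $\mathcal E_T\ge B\,49^{-T}$.*

*(b) A network of any order has $\mathcal E_T\ge B\exp(-5T^2)$.*

*(c) An infinite network with bounded $\rho_t$ has $\limsup_t\mathcal E_t^{1/t}>0$.*

*(d) For any network and $0<\mu<1$, some instance of some dimension with $G_{ii}=1$, $|G_{ij}|\le\mu$ for $i\neq j$, $\|x_*\|_0=1$ and $\|x_*\|\le B$ has $\|x_T-x_*\|\ge B\mu^T/2$.*

*(e) For each $s$ there is a matrix $\Phi$ whose every $2s$ columns are independent, and which satisfies Definition 1 with $\le$ in place of $<$, such that every network with $W=\Phi^\top$ has error at least $B/2$ on some $s$-sparse $x_*$ with $\|x_*\|=B$.*

By (a), the multi-step connections are necessary for superlinear convergence. By (c), with bounded step sizes, a superlinear bound cannot hold at every hidden layer of one network, which is why Theorem 1 concerns the output. By (d), the scalars in case (C) must depend on a bound for $n$, although the depth does not. By (e), Corollary 1 fails on the boundary of NSP.

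## Conclusion and Further Work

High-order connections turn the linear convergence of LISTA-CS into superlinear convergence, even with scalars fixed independently of the matrix. The guarantee covers the full coherence range and extends to the null space property.

These are results about depth in exact arithmetic, and we report no experiments. The required order and the scalars are very large, and a layer of order $r$ needs $O(rn)$ additional operations. We do not claim a better rate at order two. Two problems remain open: reducing the dependence on $s$, and closing the gap between the exponents $T\log T$ and $T^2$ in Theorems 1 and 3(b).

## Appendix

Constants in $O(\cdot)$ are absolute. We use two elementary facts.

**(F1)** If $z\in\mathbb R^S$ and $\|u-z\|\le\theta$, then $\eta_\theta(u)\in\mathbb R^S$ and $\|\eta_\theta(u)-z\|\le\|u-z\|+\theta$.

**(F2)** For a fixed program and a bound $M$ on $\|G\|$ and the inputs, there is $R$ with the following property. If every input and instruction is perturbed by at most $\delta'\le1$, then all vectors have norm at most $R$, and the outputs move by at most $R\delta'$. This follows by induction, since every operation is Lipschitz and maps zero to zero.

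### A. Realizing Programs by HNO

**Lemma 1.** *Take a program of cost $N$ with input $b$, and $M,\delta>0$. There is a network of depth and order at most $3N+1$, of the form stated in Theorem 1, whose output is within $\delta$ of the program's whenever $\|G\|,\|b\|\le M$.*

*Proof.* We first remove minmod. For $|u|,|v|\le R$, let $\sigma=\operatorname{clip}_1(u/\delta')$ and consider

$$\eta_R(R\sigma+v)-\eta_R(R\sigma+v-u). \tag{8}$$

If $u\ge\delta'$, this equals $v_+-(v-u)_+=\operatorname{mm}(u,v)$. The case $u\le-\delta'$ follows by oddness. If $|u|<\delta'$, both (8) and $\operatorname{mm}(u,v)$ lie between $0$ and $u$, because $\eta_R$ is monotone and 1-Lipschitz. Three thresholds thus approximate minmod within $\delta'$. By (F2), a small $\delta'$ gives output error at most $\delta$.

In Adams form with full history, $x_{t+1}$ can be any fixed linear combination of $f_0,\dots,f_t$. The first layer, with $(\rho,\theta)=(1,0)$, gives $f_0=b$. To apply an instruction to an available vector $z$, arrange that $x_t=z$. Then $(\rho_t,\theta_t)=(1,0)$ gives $f_t=b-Gz$, and $(\rho_t,\theta_t)=(0,\theta)$ gives $f_t=\eta_\theta(z)-z$. In both cases the result of the instruction becomes available. ∎

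### B. The Slow Solver

This part uses known arguments. Case (C) follows Chen et al. (2018), and case (N) is a restart argument in the spirit of Roulet, Boumal, and d'Aspremont (2020).

**Lemma 2.** *Let $\kappa=\tau^9$. Under Assumption 2:*

*(P1) $\|Gh\|\le\kappa\|h\|$ for $h\in\mathbb R^S$.*

*(P2) $\|G_{UU}^{-1}\|\le\kappa$ for every nonempty $U\subseteq S$.*

*(P3) For $0<\omega\le\frac12$ there is a minmod-free program $\mathcal S$ of cost $O(\kappa\log(1/\omega))$ such that $\|\mathcal S(g)-z\|\le\omega$ whenever $z\in\mathbb R^S$, $\|z\|\le1$ and $\|g-Gz\|\le\omega/\kappa$. It depends only on $s,\tau,\omega$ and the case.*

*Proof.* For (P3) it suffices to find a minmod-free program $\mathcal H$ of cost at most $\kappa$ such that, for these $z$,

$$\|g-Gz\|\le1/\kappa\quad\Longrightarrow\quad\mathcal H(g)\in\mathbb R^S,\quad\|\mathcal H(g)-z\|\le\tfrac12 .$$

Indeed, set $z_0=0$ and $z_{j+1}=z_j+2^{-j}\mathcal H(2^j(g-Gz_j))$. By induction, $z_j\in\mathbb R^S$ and $\|z_j-z\|\le2^{-j}$ for $j\le\lceil\log_2(1/\omega)\rceil$.

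*Case (C).* Put $\bar c=1-1/\tau$ and $\bar\mu=\bar c/(2s-1)$. Since $(s-1)\bar\mu<\frac12$ and $s\bar\mu\le1$, (P1) and (P2) hold with constant 2. Starting from $u_0=0$, iterate

$$u_{k+1}=\eta_{\theta_k}(u_k+g-Gu_k),\qquad\theta_k=\bar\mu E_k+1/\kappa,\qquad E_k=s(\bar c^{\,k}+2\tau/\kappa).$$

Suppose $u_k\in\mathbb R^S$ and $\|u_k-z\|_1\le E_k$, as holds for $k=0$. The argument of the threshold is $z+(I-G)(u_k-z)+(g-Gz)$, which is within $\theta_k$ of $z$. Hence $u_{k+1}\in\mathbb R^S$ and $\|u_{k+1}-z\|\le2\theta_k$. Summing the errors over $S$ gives

$$\|u_{k+1}-z\|_1\le(s-1)\bar\mu E_k+s/\kappa+s\theta_k=\bar cE_k+2s/\kappa=E_{k+1}.$$

For $k=2\tau$ we have $2\theta_k\le2(\exp(-2)+3\tau/\kappa)<\frac12$. Take $\mathcal H(g)=u_{2\tau+1}$.

*Case (N).* We have $\|G\|\le\tau^2\sqrt n$. By (7), $\|h\|_2\le\tau\|\Phi h\|_2$ on $\mathbb R^S$, so $\|G_{UU}^{-1}\|\le\tau^2\sqrt n$. This proves (P1) and (P2).

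Put $\lambda=1/(8\tau^3)$ and $k=64\tau^7$. Starting from $u_0=0$, iterate

$$u_{j+1}=\eta_{\lambda/\tau^2}\big(u_j+(g-Gu_j)/\tau^2\big).$$

First let $g=Gz$. This is ISTA for $F(u)=\frac12\|\Phi(u-z)\|_2^2+\lambda\|u\|_1$. Lemma 2.3 of Beck and Teboulle (2009) gives, for every $w$,

$$F(u_{j+1})-F(w)\le\tfrac{\tau^2}{2}\big(\|u_j-w\|_2^2-\|u_{j+1}-w\|_2^2\big).$$

Taking $w=u_j$ shows that $F(u_j)$ is nonincreasing. Taking $w=z$ and summing then gives $F(u_k)-F(z)\le\tau^3/(2k)$. For $h=u_k-z$, inequality (7) gives

$$F(u_k)-F(z)\ge\tfrac12\|\Phi h\|_2^2+\lambda(\|h_{S^c}\|_1-\|h_S\|_1)\ge\lambda\|h\|_2/\tau-\lambda^2\tau^2/2 .$$

Therefore $\|h\|_2\le\lambda\tau^3/2+\tau^4/(2k\lambda)=\frac18$.

Each iteration is nonexpansive in $\ell_2$. Perturbing $g$ by $1/\kappa$ in $\ell_\infty$ therefore moves $u_k$ by at most $k\sqrt n/(\kappa\tau^2)\le\frac18$. By (F1), $\mathcal H(g)=\eta_{1/4}(u_k)$ works. Its cost is $2k+1\le\kappa$. ∎

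### C. The Limiter and the Fast Solver

**Lemma 3.** *Let $I_1,\dots,I_k$ be nonempty, pairwise intersecting sets that index vectors $z_j$. There is a program of cost at most $\sum_p|I_p|$ with the following property. If, for some $p$, $z$ and $\delta$, all $j\in I_p$ satisfy $\|z_j-z\|\le\delta$, then the output is within $\delta$ of $z$. The output vanishes wherever all the $z_j$ do.*

*Proof.* Start from $u=0$. For $p=1,\dots,k$, add to $u$ the iterated minmod of the vectors $z_j-u$, $j\in I_p$. In coordinate $i$, this projects $u_i$ onto the smallest interval containing $\{(z_j)_i:j\in I_p\}$.

After the accurate set has been processed, $u_i$ lies in $J=[z_i-\delta,z_i+\delta]$. Every later interval meets $J$, because its index set meets the accurate one. Projecting a point of $J$ onto an interval that meets $J$ leaves it in $J$. The last claim is immediate. ∎

**Lemma 4.** *With $H,L,\Lambda$ as in (3), there is a program $\mathcal F(g,v)$ of cost $O(sL)$, depending only on $s,\kappa,H$, whose output always vanishes outside $U=\operatorname{supp}v$. If $U\subseteq S$, $|v_i|\ge1$ on $U$, and $\|g\|\le\kappa^2$, then*

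$$\|\mathcal F(g,v)-z\|\le\Lambda^{-2}\|z\|,$$

*where $z$ is $G_{UU}^{-1}g_U$ extended by zero.*

*Proof.* Put $M=\kappa^{4sL+2}$. Compute $k_0=\operatorname{clip}(g;Mv)$ and $k_j=\operatorname{clip}(Gk_{j-1};Mv)$ for $1\le j<4sL$. These vectors always vanish outside $U$. Under the hypotheses, (P1) gives $k_j=Z^jg_U$, where $Z=G_{UU}$. We may assume $U\ne\varnothing$.

Let $\mathcal P$ be the set of polynomials $1+\sum_{j=1}^sc_j\lambda^j$ whose coefficients are multiples of $H^{-7s}$ in $[-H^{2s},H^{2s}]$. Then $|\mathcal P|\le H^{10s^2}$, and every $p\in\mathcal P$ satisfies

$$\|p(Z)\|\le(s+1)H^{3s}\le H^{4s}.$$

By the Cayley–Hamilton theorem, the polynomial $\det(I-\lambda Z^{-1})$ annihilates $Z$. Its constant term is 1, and by (P2) its coefficients have modulus at most $(2\kappa)^s\le H^{2s}$. Rounding them gives $p_0\in\mathcal P$ with

$$\|p_0(Z)\|\le sH^{-7s}H^s\le H^{-5s}.$$

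For each unordered pair $p,p'\in\mathcal P$, with equality allowed, form

$$z_{pp'}=z-(pp')^{2L}(Z)\,z .$$

The polynomial $1-(pp')^{2L}$ is divisible by $\lambda$, and $Zz=g_U$. So $z_{pp'}$ is a fixed linear combination of the $k_j$, and this is how the program computes it. Every pair containing $p_0$ has error at most $H^{-2sL}\|z\|=\Lambda^{-2}\|z\|$.

Let $I_p$ be the set of pairs containing $p$. These sets intersect pairwise, and $\sum_p|I_p|=|\mathcal P|^2\le L$. Apply Lemma 3. ∎

### D. The Multiplexer

**Lemma 5.** *Let $\mathcal S$ be a minmod-free program with one input and cost $N\ge1$. Let $Q\ge(4s+1)^2$ and $M,\delta>0$. There is a program of cost $O(sN\sqrt Q\log Q+32^sQ)$ that maps $g_0,\dots,g_{Q-1}$ to $o_0,\dots,o_{Q-1}$ and has the following property. If $\|G\|$ and all $\|g_q\|$ are at most $M$, then $\|o_q-\mathcal S(g_q)\|\le\delta$ for every $q$ such that at most $2s$ of $g_0,\dots,g_{q-1}$ are nonzero.*

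*Proof.* Let $K\ge8$ be large.

*Step 1: reading a scale.* Say that $w\in\mathbb R$ has scale $q$ if $K^{-1/3}\le K^q|w|\le K^{1/3}$. For each power of two $k$, we construct $\psi_k$ such that $\psi_k(w)=K^{-q}\operatorname{sign}w$ whenever $w$ has scale $q\in\{0,\dots,k-1\}$. Start with $\psi_1(w)=\operatorname{clip}_1(K^{1/3}w)$, and define

$$
\begin{aligned}
\chi&=K^k\eta_{K^{1/3-k}}(w),\\
h&=\psi_k\big(K^kw-(K^k-1)\operatorname{mm}(w,\chi)\big),\\
\psi_{2k}(w)&=K^{-k}h+(1-K^{-k})\operatorname{mm}(h,\chi).
\end{aligned}
$$

If $k\le q<2k$, then $\chi=0$ and $\psi_{2k}(w)=K^{-k}\psi_k(K^kw)$, as required. If $q<k$, then $|w|\ge2K^{1/3-k}$. So $\chi$ has the sign of $w$ and $|\chi|\ge K^k|w|/2\ge\max\{|w|,1\}$, which gives $\psi_{2k}(w)=\psi_k(w)$.

Each doubling adds cost three. We obtain a function $\psi$ of cost $O(\log Q)$ that is valid for all scales $0\le q<Q$.

*Step 2: running at an unknown scale.* Define $\Psi_\theta(w)=w-\operatorname{mm}(w,\theta\psi(w))$. For $0\le q<Q$ and $|v|\le K^{1/3}$,

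$$|K^q\Psi_\theta(K^{-q}v)-\eta_\theta(v)|\le K^{-1/3}.$$

Indeed, the two terms agree if $|v|\ge K^{-1/3}$, and otherwise both lie between $0$ and $v$.

Let $\tilde{\mathcal S}$ be $\mathcal S$ with each $\eta_\theta$ replaced by $\Psi_\theta$. Its cost is $O(N\log Q)$. All its other operations are linear. Thus $K^q\tilde{\mathcal S}(K^{-q}g')$ is a run of $\mathcal S$ on $g'$ with perturbed thresholds. By (F2), a large enough $K$ ensures, for all $q<Q$,

$$\|K^q\tilde{\mathcal S}(K^{-q}g')-\mathcal S(g)\|\le\delta\quad\text{if }\|g\|\le M,\ \|g'-g\|\le\tfrac{M}{K-1}. \tag{9}$$

*Step 3: superposition.* Choose a prime $P\in[\sqrt Q,4\sqrt Q]$. Assign distinct affine functions $\ell_q:\mathbb F_P\to\mathbb F_P$ to the indices $q<Q$. For $j=0,\dots,4s$ and $v\in\mathbb F_P$, run $\tilde{\mathcal S}$ on

$$\Gamma_{j,v}=\sum_{q:\ \ell_q(j)=v}K^{-q}g_q .$$

This takes $(4s+1)P$ runs. Index $q$ receives the $4s+1$ candidates $K^q\tilde{\mathcal S}(\Gamma_{j,\ell_q(j)})$.

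Suppose $q$ has at most $2s$ nonzero predecessors. Distinct affine functions agree in at most one point. So for at least $2s+1$ values of $j$, no nonzero predecessor occurs in $\Gamma_{j,\ell_q(j)}$. For these $j$ we have $\|K^q\Gamma_{j,\ell_q(j)}-g_q\|\le M/(K-1)$, and (9) applies.

Obtain $o_q$ from Lemma 3, using all subsets of $2s+1$ candidates. These intersect pairwise, and the cost is $O(32^s)$ for each $q$. ∎

### E. Proof of Theorem 1

Write $x=x_*$. Use the solver $\mathcal S$ of (P3) with $\omega=\kappa^{-4}/\Lambda$, so that $\omega=\kappa d_q/a_q$ for every $q$. Use Lemma 5 with $\delta=\omega$ and $M=\max\{n,2\kappa\}$. This $M$ bounds $\|G\|$ in both cases, and it bounds every $\|g_q\|$ because of the clipping in (4).

Put $\beta_q=\kappa^{-9}a_{q+1}$. Then $\nu\le\beta_q$ and $d_q=\kappa^4\beta_q$. Call level $q$ *busy* if some $|x_i|$ lies in $(\beta_q,4a_q)$, and *quiet* otherwise. Since $\Lambda\ge4\kappa^9$, we have $4a_{q+2}\le\beta_q$. Each nonzero coordinate therefore makes at most two levels busy, and there are at most $2s$ busy levels.

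Call the hint $\hat x_q$ *good* if $\hat x_q\in\mathbb R^S$ and $\|\hat x_q-x\|\le\kappa^2d_q$.

In Steps 1–3 we assume that

$$\|u_q-x\|\le a_q, \tag{10}$$

and we drop the index $q$ from $a,\beta,d,v,w$. By (F1), $v\in\mathbb R^S$ and $\|v-x\|\le3a$. By Lemma 4 and the clipping in (4), $w\in\mathbb R^S$ and $\|w-x\|\le6a$.

*Step 1: a quiet level has $g_q=0$ and $\|u_{q+1}-x\|\le a_{q+1}$, whatever its hint.*

Let $U=\{i:|x_i|\ge4a\}$. Outside $U$ we have $|x_i|\le\beta\le a$. Hence $\operatorname{supp}v=U$, and $|v_i|\ge a$ on $U$. By (P1),

$$b-Gv=G(x-v)_U+\xi,\qquad\|\xi\|\le\kappa\beta+\nu\le2\kappa\beta,$$

and $\|b-Gv\|\le\kappa^2a$. By (P2), the vector $z=G_{UU}^{-1}(b-Gv)_U$ is within $2\kappa^2\beta$ of $(x-v)_U$, so $\|z\|\le4a$.

Lemma 4 computes $z$ with error at most $4a\Lambda^{-2}\le\beta$. Clipping at $3a$ does not increase the distance to $(x-v)_U$. Therefore

$$\|w-x\|\le3\kappa^2\beta\le a_{q+1},\qquad\|b-Gw\|\le3\kappa^3\beta+\nu\le d .$$

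It follows that $g_q=0$ and that (5) leaves $w$ unchanged.

*Step 2: a level with a good hint has $\|u_{q+1}-x\|\le a_{q+1}$.*

Let $h^j=\hat x_q-w^j$. Update (5) moves each coordinate of $h^j$ toward zero without crossing it. So $h^j\in\mathbb R^S$, and neither its support nor its norm increases. Moreover,

$$\|\eta_d(b-Gw^j)-Gh^j\|\le d+\nu+\kappa\|x-\hat x_q\|\le2\kappa^3d .$$

Suppose $\|h^j\|\ge4\kappa^4d$. By (P2) on the support of $h^j$, some $i$ in that support has $|(Gh^j)_i|\ge\|h^j\|/\kappa$. Then

$$2\kappa\,|\eta_d(b-Gw^j)_i|\ge2\|h^j\|-4\kappa^4d\ge\|h^j\|,$$

so $h^{j+1}_i=0$. The support has at most $s$ elements, and hence $\|h^s\|\le4\kappa^4d$. This gives $\|u_{q+1}-x\|\le5\kappa^4d\le a_{q+1}$.

*Step 3: if $\|o_q-\mathcal S(g_q)\|\le\omega$, then (6) produces a good hint.*

The vector $z=(x-w)/(6a)$ lies in $\mathbb R^S$ and has $\|z\|\le1$. Also,

$$\|\eta_d(b-Gw)/(6a)-Gz\|\le(d+\nu)/(6a)\le\omega/\kappa .$$

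By (P1) the clipping in $g_q$ is inactive. By (P3), $\|o_q-z\|\le2\omega$, so $\|w+6ao_q-x\|\le12\kappa d$. By (F1), the new hint lies in $\mathbb R^S$ and has error at most $24\kappa d\le\kappa^2d$.

*Step 4: the sweeps.*

We claim that before sweep $\ell$, the hints at the first $\ell-1$ busy levels are good. If there are fewer busy levels, the claim refers to all of them. It is vacuous for $\ell=1$.

Assume the claim for $\ell$. Since $a_0\ge B$, (10) holds for $q=0$. Steps 1 and 2 propagate it up to and including the $\ell$-th busy level, or up to $q=Q$ if there is none. Every quiet level before that point has $g_q=0$. Each of the first $\ell$ busy levels therefore has at most $2s$ nonzero predecessors. Lemma 5 and Step 3 make its new hint good, which proves the claim for $\ell+1$.

In sweep $2s+1$ all busy levels have good hints, so $\|u_Q-x\|\le\epsilon$. Apply Lemma 1 with $\delta=\epsilon$, using $\|b\|\le\kappa B+\nu$, and append one layer that applies $\eta_{2\epsilon}$. By (F1), the output lies in $\mathbb R^S$ and is within $4\epsilon$ of $x$. No scalar in this construction depends on $\Phi$, $W$, $S$, $x$ or $e$.

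*Step 5: the depth.*

Operations (4)–(6) cost $O(sLQ)$ per sweep. The slow solver costs $O(\kappa\log(\kappa^4\Lambda))=O(sLH^2)$. The multiplexer therefore costs

$$O\big(s^2LH^2\sqrt Q\log Q+32^sQ\big)=O(sLQ),$$

because $Q\ge L=H^{20s^2}$ gives $sH^2\le Q^{1/4}$ and $32^s\le L$. The total depth is at most $C_1s^2LQ$ for an absolute constant $C_1$.

Given $T\ge\tau^{Cs^2}$, choose

$$H=\lfloor T^{1/(60s^2)}\rfloor,\qquad Q=\lfloor T/(C_1s^2L)\rfloor .$$

Then $L\le T^{1/3}$. For large $C$ we also have $H\ge\kappa$ and $T^{1/3}\ge C_1s^2$, so $Q\ge L$. Pad the network to depth $T$ by layers with $\gamma=0$. Finally,

$$\log\Lambda^Q=sLQ\log H\ge\frac{T}{2C_1s}\cdot\frac{\log T}{120s^2}.$$

Since $4\epsilon\le B\Lambda^{-Q/2}+4\tau^{81}\nu$, the theorem follows. ∎

### F. Proofs of Theorem 2 and Corollary 1

*Theorem 2.* Divide the layers into blocks of length $r$. Put $\varrho=(r-3)^{-(r-3)/(Cs^3)}$, with $C$ from Theorem 1. Suppose block $k$ starts at $u\in\mathbb R^S$ with $\|u-x_*\|\le B\varrho^k$. Then $\|u\|\le2B$.

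Use the first three layers of the block as follows:

1. At state $u$, the choice $(\rho,\theta)=(0,2B)$ gives the increment $-u$.
2. At state $u$, the choice $(1,0)$ gives $b'=b-Gu$.
3. At state $0$, which is now reachable, the choice $(1,0)$ gives $b$.

Consider the network of Theorem 1 with depth $r-3$ and amplitude bound $B\varrho^k$, run on the datum $b'=G(x_*-u)$. Each of its increments is either $\eta_\theta(z)-z$ or $(b-Gz)+(b'-b)$. The remaining $r-3$ layers can therefore reproduce it and add $u$ to its output, using only increments from the current block.

The result lies in $\mathbb R^S$ and has error at most $B\varrho^{k+1}$. Since $\varrho\le r^{-r/(4Cs^3)}$, enlarging $C$ proves the theorem. ∎

*Corollary 1.* Let $k=\lfloor(\log\log T)^{1/4}\rfloor$. For large $T$ we have $k\ge16$ and $T\ge k^{Ck^2}$. Use Theorem 1 in case (N), with $\nu=0$ and with all four bounds $n,s,\tau,B$ equal to $k$. For the finitely many smaller $T$, use any network.

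Condition (7) concerns only the support $S$ of the signal. A fixed NSP matrix and all its $s$-sparse signals bounded by $B$ therefore satisfy the hypotheses once $k$ is large. The error is then at most $k^{3/2}\exp(-T\log T/(Ck^3))$, which is eventually below the stated bound. ∎

### G. Proof of Theorem 3

For (a)–(c), take $x_*=(z,z)$ with $|z|\le B$. Both coordinates follow the scalar network with $G=\lambda$ and $b=\lambda z$, where $\lambda\in[\frac34,\frac54]$.

A *pattern* $\pi$ records which of the three branches of the threshold is used in each layer. On a fixed pattern,

$$z-x_T=P_\pi(\lambda)z+R_\pi(\lambda),$$

where $P_\pi$ and $R_\pi$ are polynomials and $\deg P_\pi\le T$. Also $P_\pi(0)=1$, since $z$ enters the recursion only through $\lambda z$. For fixed $\lambda$, each pattern occupies an interval of values of $z$, and one of these has length at least $2B3^{-T}$. Hence, for every $\lambda\in[\frac34,\frac54]$,

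$$\mathcal E_T\ge B3^{-T}\min_\pi|P_\pi(\lambda)|. \tag{11}$$

We also use, for complex $\zeta\ne0$,

$$|1-\lambda/\zeta|\ge\frac{|\lambda-\zeta|}{|\lambda-\zeta|+5/4}. \tag{12}$$

*(a)* In the Euler network, a layer either resets $P_\pi$ to 1 or multiplies it by $1-\rho_t\lambda$. So $|P_\pi(\lambda)|\ge\prod_t\min\{1,|1-\rho_t\lambda|\}$. By (12), for $\lambda$ uniform on $[\frac34,\frac54]$, the negative logarithm of each factor has mean at most

$$4\int_0^{1/4}\log\frac{3}{2v}\,dv=1+\log6 .$$

Some $\lambda$ therefore makes the product at least $6^{-T}\exp(-T)$. Apply (11), noting that $18\exp(1)<49$.

*(b)* The polynomials $P_\pi$ have at most $T3^T$ roots in total. Some $\lambda\in[\frac34,\frac54]$ is at distance at least $1/(5T3^T)$ from all of them. By (11) and (12),

$$\mathcal E_T\ge B3^{-T}(10T3^T)^{-T}\ge B\exp(-5T^2).$$

*(c)* Suppose $\mathcal E_t^{1/t}\to0$. Since $\rho_t$ is bounded, there is $t_0$ such that for all $t\ge t_0$ the argument of the $t$-th threshold is at distance less than $t^{-2}$ from $z$. After enlarging $t_0$, the points $z\in(-B/2,B/2)$ at distance at least $2t^{-2}$ from $\pm\theta_t$ for all $t\ge t_0$ form a set of positive measure.

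The pattern of the first $t_0$ layers is locally constant outside the zero sets of finitely many nonzero polynomials in $(z,\lambda)$. We can therefore find $z_0$ in the above set and an interval $I$ of positive length with the following property. For all large $T$, the first $T$ layers have a single pattern $\pi$ on $[z_0-T^{-2},z_0+T^{-2}]\times I$.

Then $|P_\pi|\le T^2\mathcal E_T$ on $I$. On the other hand, averaging the logarithm of (12) over $I$, for each root of $P_\pi$, gives $\max_I|P_\pi|\ge c_I^T$ for a constant $c_I>0$. This is a contradiction.

*(d)* In the scalar instance $G=1$, $b=v$, let $\mathbf m(v)=(x_1,\dots,x_{T-1})$ and $\phi(v)=x_T$. The spaces

$$V_k=\operatorname{span}\{\mathbf m(v):|v|\le B\mu^k\}\subseteq\mathbb R^{T-1}$$

decrease with $k$, so $V_k=V_{k+1}$ for some $k<T$. Put $a=B\mu^k$ and write $\mathbf m(a)=\sum_jc_j\mathbf m(v_j)$ with $|v_j|\le\mu a$. We may assume $v_1=\mu a$, adding a term with coefficient zero if necessary.

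Take one coordinate labelled $0$, and $N+1$ coordinates of each type $j$. Let $\Phi=I$ and $W=G$, and let $x_*$ equal $a$ at coordinate $0$ and zero elsewhere. Define $G$ as follows:

- The diagonal entries are 1.
- If $i$ has type $j$, then $G_{i0}=v_j/a$, so that $b_i=v_j$.
- In each row $i\ne0$ and for each type $j$, the entry $-G_{i0}c_j/N$ is placed at $N$ coordinates of type $j$ other than $i$.
- All remaining entries are zero.

For large $N$, the off-diagonal entries have modulus at most $\mu$. Every row satisfies $\sum_{i'\ne i}G_{ii'}\mathbf m(b_{i'})=0$. By induction on the layer, coordinate $i$ follows the scalar instance with datum $b_i$.

A coordinate of type 1 thus outputs $\phi(\mu a)$, while its true value is $0$. The scalar instance with $x_*=\mu a$ has the same output. One of these two errors is at least $\mu a/2\ge B\mu^T/2$.

*(e)* Let $n=2s+1$, $|S|=s$, and $h=\mathbf 1_S/s-\mathbf 1_{S^c}/(s+1)$. Let $\Phi$ have orthonormal rows spanning $h^\perp$. Its kernel is spanned by $h$, which has no zero entry, so every $2s$ columns are independent. For $|U|\le s$ we have $\|h_U\|_1\le1\le\|h_{U^c}\|_1$.

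Now $G\mathbf 1=\mathbf 1$ and $Gh=0$, and $x_*=B\mathbf 1_S$ lies in the span of $\mathbf 1$ and $h$. So $b$ is a multiple of $\mathbf 1$, and by induction so is every $x_t$. Hence $\|x_t-x_*\|\ge B/2$. ∎
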